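# Worst-Case Efficiency of Supply Function Equilibrium with Quadratic Costs: One Loop Makes It Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far the efficiency guarantee of Xiao, Bandi and Wei for networked electricity markets can be improved. We use their market and the equilibrium supply profile that they analyze, with generation costs that are quadratic with nonnegative coefficients. Their bound on the relative excess cost can then be divided by four on every network, and by no larger constant. Our main result limits what a finer use of the network data can achieve. For a given network with $N$ generators, the worst-case loss over all such costs is NP-hard to approximate within a factor $2^{N^k}$, for every fixed $k$. It is also NP-hard to tell whether the improved bound is almost exact or too large by a factor of order $N$. Both statements hold for weakly-cyclic networks whose only cycle is a triangle, and both hold for linear costs. On radial networks, in contrast, the worst-case loss can be computed up to $\varepsilon$ times the original bound, in time polynomial in the input size and $1/\varepsilon$.

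**Index Terms**—Electricity markets, supply function equilibrium, price of anarchy, loop flow, hardness of approximation

## I. Introduction

Electricity cannot be routed at will. When a transmission network has a cycle, Kirchhoff's laws split each transfer among parallel paths. A single congested line can then tie together generators of very different sizes and locations.

In a deregulated market, these generators bid strategically, and the dispatch can cost more than the social optimum. The ratio of the two costs is the *price of anarchy (PoA)*. The independent system operator (ISO) knows the network but not the true costs. It therefore needs a guarantee that is computed from the network alone and holds for all plausible costs.

Xiao, Bandi and Wei [1] gave such a guarantee for the *supply function equilibrium (SFE)*. It has the form $\mathrm{PoA}\le 1+\Theta/K$. Here $\Theta$ bounds the supply of any one generator through capacity limits and effective flow limits, and $K=(N-2)D$ for $N$ generators and total demand $D$. Their tightness result for weakly-cyclic networks uses specially chosen network parameters and a cost function with a kink.

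The goal of this paper is to determine how much better one can do for a *given* network under the quadratic costs commonly used in economic dispatch. We work with the equilibrium supply profile of [1]. We call the largest value of $\mathrm{PoA}-1$ over quadratic costs with nonnegative coefficients the *worst-case loss* of the network. Our contributions are as follows.

- The worst-case loss is at most $\Theta/(4K)$ on every network. The constant $1/4$ is *optimal* for every $N\ge4$.
- Unless $\mathrm P=\mathrm{NP}$, *every valid bound computable in polynomial time is exponentially loose on some networks*. This holds for networks whose only cycle is a triangle.
- On *radial* networks, the worst-case loss can be computed with additive error $\varepsilon\Theta/K$ in time polynomial in the input size and $1/\varepsilon$. With one triangle, the same task is NP-hard for every fixed $\varepsilon<1/4$.

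Section II discusses earlier work, and Section III sets up the market. Section IV states the results, Section V illustrates them, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

Two lines of work are relevant. The first bounds the inefficiency of supply function bidding, a model due to Klemperer and Meyer [2]. Johari and Tsitsiklis [3] introduced the scalar bids used here and proved $\mathrm{PoA}\le1+1/(N-2)$. Related mechanisms have been analyzed with capacity limits [4], with strategic consumers [5], and with nodal prices on a network [6]. These bounds are stated for general convex costs. Games with shared constraints can also have very inefficient equilibria besides the variational one [7], so we specify our equilibrium in Section IV-A.

The second line computes worst cases over a class of games. In routing, the worst PoA over all networks is determined by the class of cost functions [8]. In some resource allocation games, it is the value of a linear program [9]. We instead fix the network and vary only the costs.

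The closest work is [1]. Compared to [1], we restrict the cost class, find the optimal constant, and prove a lower bound against all efficiently computable guarantees. We know of no earlier hardness result for the worst-case loss of this market.

Several of our tools are borrowed. The upper bound uses the variational inequality method of [8], [10]. Fitting costs to a prescribed equilibrium is a device of [3]. Our reductions build on the idea that it is hard to detect a vertex with a prescribed objective value. This is due to Chandrasekaran, Kabadi and Murty [11], and in the strong sense to Fukuda, Liebling and Margot [12]. Hardness on weakly-cyclic power networks is known for the different problem of line switching [13], which involves discrete decisions. In our market, the dispatch and the equilibrium for any fixed costs solve convex programs.

## III. System Model

A *network* is a connected graph of buses and lines, together with the following data. Each line has an admittance $B_{ij}>0$ and a flow limit $f_{ij}$. Each bus has a demand $d_i\ge0$, and $D=\sum_i d_i>0$. There are $N\ge3$ generators at distinct buses, with limits $0\le\underline s_n\le\bar s_n$. In computational statements, all data are rational and written in binary.

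Flows follow the linearized (DC) model. The flow from $i$ to $j$ is $B_{ij}(\theta_i-\theta_j)$, where $\theta$ is the vector of voltage angles. The net outflow of each bus equals its supply minus its demand.

Let $P$ be the polytope of supply profiles that sum to $D$ and respect all generator and line limits. We assume that $P$ is nonempty. The networks that we construct also meet the two further assumptions of [1]: some profile satisfies all inequalities strictly, and any $N-1$ generators have total capacity above $D$.

A network is *radial* if it has no cycle. It is a *one-triangle network* if it has exactly one cycle and that cycle has three buses. Both kinds are weakly-cyclic, meaning that no line lies on two cycles.

**Assumption 1.** Costs are *quadratic*: $c_n(s)=a_ns+b_ns^2$ with $a_n,b_n\ge0$. They are *linear* if every $b_n$ is zero.

### A. Benchmark: Social Optimum

The total cost of a profile $s$ is $C(s)=\sum_n c_n(s_n)$. A social optimum minimizes $C$ over $P$.

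### B. Supply Function Bidding

Supplier $n$ chooses $w_n\ge0$ and offers the quantity $D-w_n/p$ at price $p$. The market clears at
$$p=\frac{\sum_n w_n}{(N-1)D},$$
and supplier $n$ earns $ps_n-c_n(s_n)$.

**Definition 1.** A bid profile is an SFE if its supply profile lies in $P$ and no supplier gains from a change of its own bid that keeps the supply profile in $P$.

## IV. Worst-Case Efficiency Loss at SFE

### A. The Equilibrium Supply Profile

Let $K=(N-2)D$. The profile analyzed in [1] minimizes the modified cost $\sum_n\hat c_n(s_n)$ over $P$, where $\hat c_n'(s)=(1+s/K)c_n'(s)$. We use the optimality condition of this convex program as the definition.

**Definition 2.** A profile $x\in P$ is an *equilibrium supply profile* if
$$\sum_n (K+x_n)\,c_n'(x_n)\,(y_n-x_n)\ge0\qquad\text{for all }y\in P. \tag{1}$$

The derivation in [1] assigns the same line multipliers to all suppliers, as in a variational equilibrium. We adopt this selection and make no claim about other equilibria.

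**Proposition 1.** An equilibrium supply profile exists. All such profiles have the same total cost, and this cost is continuous in the coefficients. If every $a_n>0$, the profile is unique and is the outcome of an SFE.

*Proof:* See Appendix A. ∎

**Definition 3.** The *worst-case loss* $L_2$ of a network is the least number such that
$$C(x)\le(1+L_2)\,C(y)$$
for all quadratic costs, their equilibrium supply profiles $x$, and all $y\in P$. The number $L_1$ is defined in the same way for linear costs.

Thus $1+L_2$ is the best possible cost-independent bound on the PoA of the network. By continuity, $L_1$ and $L_2$ do not change if we require all $a_n>0$, which makes the costs strictly increasing as in [1].

### B. Analytical Bounds

The bound of [1] is $1+\Theta/K$, where
$$\Theta=\max_n\ \min\Big\{\bar s_n,\ D-\sum_{m\ne n}\underline s_m,\ d_n+\sum_{j\text{ adjacent to }n}\hat f_{nj}\Big\}$$
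and the $\hat f_{nj}$ are the effective flow limits. We need three facts from [1]:

- every feasible supply is at most $\Theta$;
- $\hat f_{nj}\le f_{nj}$;
- $\hat f_{nj}=f_{nj}$ when bus $n$ has only one line.

We also use the *swing* of the network,
$$R=\max_n\Big(\max_{s\in P}s_n-\min_{s\in P}s_n\Big),$$
which can be found from $2N$ linear programs.

**Theorem 1.** Every network satisfies
$$\frac{R^2}{64DK}\ \le\ L_1\ \le\ L_2\ \le\ \min\Big\{\frac{\Theta}{4K},\ \frac{2R}{K}\Big\},\qquad L_2\le\frac83L_1.$$
If $N\ge4$, the bound $\mathrm{PoA}\le1+\Theta/(4K)$ also holds for all differentiable costs with $c_n(0)\ge0$ whose marginal costs are nonnegative, nondecreasing and convex.

*Proof:* See Appendix B. ∎

The last statement covers polynomials of any degree with nonnegative coefficients. It does not cover the kinked cost used for tightness in [1].

### C. Tightness

**Theorem 2.**

1. For every $N\ge4$ and $\varepsilon>0$, some one-triangle network with $N$ generators has $L_1\ge(1-\varepsilon)\Theta/(4K)$.
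2. For every $\delta>0$, there are two one-triangle networks on the same seven-bus graph with the following properties. They have the same $N$, $D$, $\Theta$ and $R$. Their corresponding data differ by a relative amount of at most $\delta$. Yet $L_1$ of the first exceeds $1/\delta$ times $L_2$ of the second.

*Proof:* See Appendix C. ∎

The first part shows that the factor four is the best uniform improvement. In these networks $\Theta$ is set by the flow limits, not by the generator capacities. The second part shows, without any complexity assumption, that no function of $N$, $D$, $\Theta$ and $R$ approximates the loss within a constant factor.

### D. Hardness

One could still hope for an accurate bound that uses all the network data. Our main result rules this out unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** Fix a rational $\varepsilon\in(0,1/2]$ and an integer $k\ge1$. On one-triangle networks, each of the following tasks is NP-hard.

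1. Distinguish
$$L_1\ge(1-\varepsilon)\frac{\Theta}{4K}\qquad\text{from}\qquad L_2\le\frac{11}{N}\cdot\frac{\Theta}{K},$$
given that $N\ge100/\varepsilon$.
2. Distinguish
$$L_1\ge\frac{R}{4K}\qquad\text{from}\qquad L_2\le\frac{28R^2}{DK},$$
given that $R/D\le2^{-N^k-7}$.

In particular, it is NP-hard to approximate $L_1$ or $L_2$ within a factor $2^{N^k}$ on these networks. On general networks, the first task is strongly NP-hard: it remains hard when all data are ratios of integers bounded by a polynomial in $N$.

*Proof:* See Appendix C. ∎

Theorem 1 confines the loss to an interval whose ends are of order $R^2/(DK)$ and $R/K$. The second task says that it is hard even to tell at which end the loss lies. The two elementary estimates are therefore optimal up to constants, in the sense that no efficient method can always narrow the gap between them by more than a constant factor.

The reason is loop flow. In our networks, the triangle acts as a lever. Whenever a large generator reduces its supply, a group of small generators must increase theirs by a tiny amount. The small generators have almost no markup, so the market can favor this exchange even when it is wasteful. The waste is significant only if the tiny increase is costly while the rest of the group's supply is almost free. This requires some subset of the small generators to cover the group's base supply exactly.

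The hard instances contain generators of very different sizes and costs. The one-triangle reduction is from PARTITION and uses exponentially large numbers. We claim strong NP-hardness only for general networks.

### E. Radial Networks

**Theorem 4.** Given a radial network and a rational $\varepsilon\in(0,1]$, one can compute a number $\tilde L$ with
$$L_2\le\tilde L\le L_2+\varepsilon\,\Theta/K$$
in time polynomial in the input size and $1/\varepsilon$. The same holds for $L_1$.

*Proof:* See Appendix D. ∎

By the first part of Theorem 3, this guarantee is NP-hard to achieve on one-triangle networks for every fixed $\varepsilon<1/4$. For $\varepsilon=1/4$, the formula $\Theta/(4K)$ achieves it on every network. The optimal additive error of a polynomial-time bound is thus arbitrarily small without cycles. With one triangle it is exactly one quarter of the bound of [1], unless $\mathrm P=\mathrm{NP}$.

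## V. Numerical Illustration

Table I evaluates the proved estimates for pairs of networks from Appendix C, built with $\varepsilon=0.01$. It involves no simulation.

Each network has two small generators. Their capacities are equal in the *balanced* network and differ by an arbitrarily small percentage in the *perturbed* one. These capacities are set by the local demands and line limits, and all other data coincide.

**Table I.** Worst-case loss $L_2$ in units of $\Theta/K$

| $N$ | $R/\Theta$ | Bound of [1] | Theorem 1 | Balanced | Perturbed |
|---|---|---|---|---|---|
| 103 | 0.5 | 1 | 0.25 | $\ge0.2475$ | $\le0.035$ |
| 1003 | 0.5 | 1 | 0.25 | $\ge0.2475$ | $\le0.0035$ |
| 4 | 0.001 | 1 | 0.002 | $\ge0.00098$ | $\le0.000014$ |

In the second row, the improved bound is within one percent of the truth for one network. It is more than seventy times too large for an almost identical network.

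## VI. Conclusion

For quadratic costs, the efficiency guarantee of [1] improves by exactly a factor of four. On radial networks, it can be refined to any additive accuracy in polynomial time. Once a single triangle is allowed, the worst-case loss is NP-hard to approximate even within exponential factors. We leave open whether radial networks admit a constant multiplicative approximation, and what happens when the ratios between the generators' costs are bounded.

## Appendix A: Proof of Proposition 1

### A. Existence and Continuity

The modified cost is continuous and convex, and $P$ is compact. Hence minimizers exist, and they are exactly the solutions of (1). The function $\hat c_n$ is strictly convex unless $c_n=0$. All minimizers therefore agree on every generator with a nonzero cost. This gives both uniqueness claims.

If a sequence of coefficient vectors converges, every limit point of the corresponding profiles satisfies (1) for the limiting costs. This gives continuity.

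### B. Supporting Bids

Suppose every $a_n>0$, and let $x$ satisfy (1). Define
$$g_n=\Big(1+\frac{x_n}{K}\Big)c_n'(x_n),\qquad p=\frac{\sum_m(D-x_m)g_m}{(N-1)D}>0,\qquad w_n=p(D-x_n).$$
These bids produce the price $p$ and the profile $x$.

Suppose supplier $n$ deviates and supplies $s$. The price becomes $p(K+x_n)/(K+s)$, and each $m\ne n$ supplies
$$x_m-\frac{(D-x_m)(s-x_n)}{K+x_n}.$$
If this profile is feasible, substituting it into (1) gives $(s-x_n)(g_n-p)\ge0$.

The deviator's profit is $p(K+x_n)s/(K+s)-c_n(s)$. It is concave in $s$, and its derivative at $x_n$ is $(p-g_n)K/(K+x_n)$. Hence the deviation is not profitable. ∎

## Appendix B: Proof of Theorem 1

### A. Upper Bounds

Let $x$ satisfy (1) and let $y\in P$. Then $C(x)-C(y)\le\sum_ne_n$, where
$$e_n=c_n(x_n)-c_n(y_n)+\Big(1+\frac{x_n}K\Big)c_n'(x_n)(y_n-x_n).$$
We bound one term and drop the index. By convexity, $e\le0$ if $y\le x$ or $x=0$, so assume $0<x<y$. For a quadratic cost,
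$$Ke=ax(y-x)+b\big[2x^2(y-x)-K(y-x)^2\big].$$
This is at most $(y-x)(ay+2by^2)\le2R\,c(y)$.

Next put $u=x/y$. Since $K\ge D\ge y$,
$$Ke\le y\big[ay\cdot u(1-u)+by^2\cdot(1-u)(2u-1)(1+u)\big]\le\frac y4\,c(y), \tag{2}$$
because $(1-u)(2u-1)\le1/8$. Summing over the generators and using $y_n\le\Theta$ proves both upper bounds.

Now let $N\ge4$ and let $c'$ be convex. The inequality $Ke\le y\,c(y)/4$ reads
$$xc'(x)(y-x)\le K\int_x^y\big(c'(s)-c'(x)\big)ds+\frac y4c(y).$$
Replace $c(0)$ by zero, and replace $c'$ by the positive part of a supporting line at $x$. The left side is unchanged, and the right side does not increase.

The new cost is either quadratic, in which case (2) applies, or equal to $b(s-s_0)_+^2$ with $0<s_0\le x$. In the latter case, put $u=(x-s_0)/(y-s_0)$. Since $K\ge2y$,
$$Ke=\big[2xu(1-u)-K(1-u)^2\big]c(y)\le2y(1-u)(2u-1)c(y)\le\frac y4c(y).$$

### B. Lower Bound

Let $z$ minimize $\Psi(s)=-\sum_n\log(K+s_n)$ over $P$. Some $y\in P$ differs from $z$ by at least $R/2$ in one coordinate.

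Put $x=(y+z)/2$ and take the linear costs $a_n=1/(K+x_n)$. Then (1) holds with equality, since all feasible profiles have the same sum. Using $\nabla\Psi(z)\cdot(x-z)\ge0$, we get
$$C(x)-C(y)=\nabla\Psi(x)\cdot(x-z)\ge\sum_n\frac{(x_n-z_n)^2}{(K+x_n)(K+z_n)}\ge\frac{R^2}{64K^2}.$$
Since $C(y)\le D/K$, the lower bound follows.

### C. Comparison of Linear and Quadratic Costs

Let $x$ satisfy (1) for quadratic costs, and put $g_n=c_n'(x_n)$. Then $x$ also satisfies (1) for the linear costs with coefficients $g$. Hence
$$C(x)-C(y)\le g\cdot(x-y)\le\frac{L_1}{1+L_1}\,g\cdot x\le\frac{2L_1}{1+L_1}\,C(x).$$
Since $L_1\le\Theta/(4K)\le1/4$, this gives $L_2\le2L_1/(1-L_1)\le8L_1/3$. ∎

## Appendix C: Proofs of Theorems 2 and 3

### A. Preparation

For a set $S$ of generators, write $s(S)=\sum_{n\in S}s_n$.

A *fringe* is a connected subnetwork consisting of a *port* bus and $m$ generator buses with positive demands. We attach it to the rest of the network at the port only, so its internal flows depend only on its own supplies. We use the following notation.

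- $F$ is the set of nonnegative supply vectors of the fringe that respect its line limits, with the port absorbing any imbalance.
- $\sigma(s)$ is the total supply of the fringe, and $d_F$ is the total demand at its generator buses.
- $U=\sum_n\big(d_n+\sum_jf_{nj}\big)$, where $n$ ranges over its generator buses. Thus $\sigma\le U$ on $F$.

We consider only fringes for which $F$ has integer vertices. Each comes with an integer *target* $T$ such that
$$d_F\le T\le\max_F\sigma-1.$$
The fringe's demand vector lies in $F$, so every total in $[T,T+1]$ is attainable.

For a set $S$ of fringe generators, let
$$h(S)=\max\{\sigma(s):s\in F,\ s(S)=0\}.$$
This is a maximum over a face of $F$, so it is an integer or $-\infty$. Call the target *critical* if $h(S)=T$ for some $S$.

For a vector $a\ge0$ and $t\in[0,1]$, let
$$\phi_a(t)=\min\{a\cdot s: s\in F,\ \sigma(s)=T+t\}.$$

**Lemma 1.** Each $\phi_a$ is affine on $[0,1]$. Moreover:

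1. If $h(S)=T$ and $a$ is the indicator vector of $S$, then $\phi_a(t)=\gamma t$ for some $\gamma>0$.
2. If the target is not critical, then $|\phi_a(1)-\phi_a(0)|\le U^2\phi_a(0)$ for every $a\ge0$.

*Proof:* The vertices of the polygon $\{(\sigma(s),a\cdot s):s\in F\}$ have integer first coordinates. Its lower boundary is therefore affine over $[T,T+1]$. In the first case, the definition of $h$ gives $\phi_a(0)=0$ and $\phi_a(1)>0$.

In the second case, let $y$ be a vertex of $F\cap\{\sigma=T\}$ that attains $\phi_a(0)$. Either $y$ is a vertex of $F$, or it lies on an edge of $F$ whose integer endpoints have totals differing by an integer $q\in[1,U]$. In the latter case $qy$ is integral. Either way, every nonzero coordinate of $y$ is at least $1/U$.

Let $S$ be the set of zero coordinates of $y$. Then $h(S)\ge T$, and so $h(S)\ge T+1$. By convexity, some $z\in F$ has $z(S)=0$ and $\sigma(z)=T+1$. This vector satisfies $z\le U^2y$ coordinatewise. Hence $0\le\phi_a(1)\le U^2\phi_a(0)$. ∎

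### B. The Network

Fix an integer $M\ge1$ and rationals $r,\varepsilon\in(0,1/2]$. Define
$$\zeta=\frac{\varepsilon r^2}{7M},\qquad H=\frac U\zeta,\qquad\rho=rH,\qquad\omega=\frac{\zeta}{U^2},\qquad\kappa=\frac\omega\rho .$$
Note that $\omega\le\zeta\le1/56$, $U\le\rho$ and $\kappa<1$. The network has four parts.

- **Triangle.** Buses $v_1,v_2,v_3$ have no generators. Their demands are $0$, $0$ and $T-d_F+\omega$. Lines $v_1v_2$, $v_1v_3$ and $v_2v_3$ have admittances $1/\kappa$, $1/(1-\kappa)$ and $1$. Line $v_2v_3$ has limit $\omega/4$. The other two have limit $2D$ and never bind.
- **Leader.** Generator $0$ is at a bus with demand $H-\rho/2$. This bus is joined to $v_1$ by a line with admittance $1$ and limit $\rho/2$.
- **Rivals.** Each of $M$ generators is at its own bus with demand $H-\rho/(2M)$. This bus is joined to $v_2$ by a line with admittance $1$ and limit $\rho/(2M)$.
- **Fringe.** The port of the fringe is $v_3$.

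All generators have $\underline s_n=0$ and $\bar s_n=D$. We have $N=M+m+1$ and $D=(M+1)H-\rho+T+\omega$. Consequently,
$$H< D\le(M+1)H,\qquad K\ge H,\qquad\Theta=H.$$

For a profile $s$, put $\tau=H-s_0$ and $t=\sigma-T$. The net injections into the triangle at $v_1$ and $v_3$ are $\rho/2-\tau$ and $t-\omega$. With $v_2$ as the reference bus, their shift factors on the line from $v_3$ to $v_2$ are $\kappa/2$ and $1/2$. The flow on that line is therefore $(t-\kappa\tau-\omega/2)/2$.

It follows that $P$ consists of the profiles with sum $D$ whose fringe part lies in $F$ and which satisfy
$$0\le\tau\le\rho,\qquad H-\frac\rho M\le s_j\le H\ \text{ for each rival }j,\qquad\kappa\tau\le t\le\kappa\tau+\omega. \tag{3}$$
In particular, $0\le t\le2\omega$.

The rivals together must supply $\tau+\omega-t$ above their lower limits in (3). If $t=\kappa\tau$, this amount equals $\tau+\kappa(\rho-\tau)\in[0,\rho]$. Thus any $\tau\in[0,\rho]$ and any point of $F$ with total $T+\kappa\tau$ extend to a feasible profile. The leader's supply therefore has range $\rho$. No other range is larger, so $R=\rho$.

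To obtain a strictly feasible profile, take $\tau=\rho/2$, $t=\omega$ and equal rival supplies. For the fringe, take the point with total $T+\omega$ on the segment from its demand vector to a maximizer of $\sigma$.

**Lemma 2.** If the target is critical, then
$$L_1\ge(1-\varepsilon)\,r(1-r)\,\frac\Theta K.$$
If it is not critical, then
$$L_2\le\frac{14r^2}{M}\cdot\frac\Theta K.$$

We prove the two statements in the next two subsections.

### C. Loss at a Critical Target

Take $S$ and $\gamma$ from Lemma 1. Put $\pi_0=1$, put $\pi_n=1/(\gamma\kappa)$ for $n\in S$, and put $\pi_n=0$ otherwise. By Lemma 1 and (3), every $s\in P$ satisfies
$$\pi\cdot s\ge H-\tau+t/\kappa\ge H.$$

Choose $x\in P$ with $\tau=\rho$, $t=\omega$ and $x(S)=\gamma\omega$. Then $\pi\cdot x=H$, so $x$ minimizes $\pi\cdot s$ over $P$. Hence $x$ satisfies (1) for the linear costs $a_n=\pi_n/(K+x_n)$.

Choose $y\in P$ with $\tau=0$, $t=0$ and $y(S)=0$. Then
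$$C(y)=\frac{H}{K+H-\rho},\qquad C(x)\ge\frac{H-\rho}{K+H-\rho}+\frac{\rho}{K+U}.$$
Using $U=\zeta H\le\zeta K$, we obtain
$$L_1\ge\frac{r(H-\rho-U)}{K+U}\ge\frac{r(1-r-\zeta)}{1+\zeta}\cdot\frac HK\ge(1-3\zeta)\,r(1-r)\,\frac HK .$$
Since $3\zeta\le\varepsilon$, this proves the first statement.

### D. Loss at a Noncritical Target

Take any linear costs $a$, an equilibrium supply profile $x$ and a social optimum $y$. If $C(y)=0$, Theorem 1 gives $C(x)=0$. Otherwise, scale the costs so that $C(y)=1$.

Put $\Delta_n=a_n(x_n-y_n)$ and $\Delta=\sum_n\Delta_n\ge0$. Let $\Delta_F$ be the part of this sum that comes from the fringe.

*Step 1: The cost of the fringe barely changes.*

Let $\phi$ be the function of Lemma 1 for the fringe coefficients. Let $t_x,t_y\in[0,2\omega]$ be the values of $t$ at $x$ and $y$.

The fringe can be redispatched within $F$ at a fixed total without affecting feasibility. Its cost at $y$ is therefore $\phi(t_y)\le1$. Now apply (1) to the profile obtained from $x$ by the cheapest such redispatch. Since $K\le K+x_n\le(1+\zeta)K$ in the fringe, its cost at $x$ lies between $\phi(t_x)$ and $(1+\zeta)\phi(t_x)$.

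The function $\phi$ is affine and nonnegative, so $\phi(0)\le\phi(t_y)/(1-2\omega)\le28/27$. Lemma 1 gives
$$|\phi(t_x)-\phi(t_y)|\le2\omega U^2\phi(0)\le2.1\,\zeta.$$
Hence $|\Delta_F|\le2.1\zeta+\zeta(1+2.1\zeta)\le4\zeta$.

*Step 2: The remaining loss is of second order.*

Inequality (1) says that $\sum_n(K+x_n)\Delta_n\le0$. Equivalently,
$$(K+H)\Delta\le\sum_n(H-x_n)\Delta_n. \tag{4}$$
We bound the right side in three parts.

Each rival $j$ has $y_j\ge H/2$, so $|\Delta_j|\le a_j\rho/M\le(2r/M)a_jy_j$. Thus $\sum_j|\Delta_j|\le2r/M$. Since $0\le H-x_j\le rH$, the rivals contribute at most $2r^2H/M$.

The fringe contributes
$$H\Delta_F+\sum_{n\text{ in the fringe}}a_nx_n(y_n-x_n)\le4\zeta H+U=5\zeta H.$$

For the leader, $\Delta_0\le\Delta+2r/M+4\zeta$ and $0\le H-x_0\le rH$. It contributes at most $H\Delta+2r^2H/M+2\zeta H$.

Substituting into (4) gives
$$K\Delta\le H\Big(\frac{4r^2}M+7\zeta\Big)\le\frac{5r^2H}{M}.$$
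Thus $L_1\le5r^2\Theta/(MK)$. The inequality $L_2\le8L_1/3$ completes the proof of Lemma 2. ∎

### E. One-Triangle Networks

Given positive integers $q_1,\dots,q_m$, build a star fringe. Bus $i$ has demand $q_i$ and is joined to the port by a line with admittance $1$ and limit $q_i$. Then $F=\prod_i[0,2q_i]$, and the whole network is a one-triangle network.

Set $T=\sum_iq_i$. Since $h(S)=2\sum_{i\notin S}q_i$, the target is critical exactly when the integers can be split into two parts of equal sum. This is the NP-complete problem PARTITION [14].

*Theorem 2, part 1.* We may assume that $\varepsilon$ is rational and at most $1/2$. Apply Lemma 2 to the integers $(1,1)$, with $M=N-3$ and $r=1/2$.

*Theorem 2, part 2.* Take an integer $q>\max\{1,1/\delta\}$, and compare the fringes $(q,q)$ and $(q-1,q+1)$. They have the same $T$ and $U$, so the two networks differ only in two demands and two line limits. Only the first target is critical. With $M=1$ and $\varepsilon=1/2$, Lemma 2 separates the losses by a factor of at least $1/(56r)$. Choose $r<\delta/56$.

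*Theorem 3, part 1.* Take $r=1/2$ and $M=\max\{m,\lceil100/\varepsilon\rceil\}$. Then $N\le3M$, so $14r^2/M\le11/N$. Lemma 2 gives the two cases.

*Theorem 3, part 2.* Apply Lemma 2 with $M=1$, $\varepsilon=1/2$ and $r=2^{-N^k-7}$, where $N=m+2$. All data have polynomially many bits, and $R/D\le r$. A critical target gives $L_1\ge R/(4K)$. A noncritical target gives
$$L_2\le\frac{14R^2}{HK}\le\frac{28R^2}{DK},$$
since $D\le2H$. The two thresholds have ratio $D/(112R)>2^{N^k}$. As $L_1\le L_2$, approximating either quantity within $2^{N^k}$ would decide PARTITION.

### F. General Networks

We reduce from CLIQUE [14]. Let $(I,E)$ be a graph and let $\ell$ be the required clique size. We may assume that $2\le\ell<|I|$ and $\ell(\ell-1)\le2|E|$. Put $W=2|E|+1$, and build a fringe as follows.

- Each $i\in I$ gives a bus with demand $W+\deg(i)+1$. It is joined to the port by a line with admittance $W$ and limit $W$.
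- Each $e=\{i,j\}\in E$ gives a bus with demand $3$. It is joined to $i$, to $j$ and to the port by lines with admittance $1$ and limit $1$.

Set the angle of the port to zero. The line limits become
$$|\theta_i|\le1,\qquad|\theta_e|\le1,\qquad|\theta_e-\theta_i|\le1\quad(i\in e).$$
This system is totally unimodular, so its vertices are integral. The supplies are
$$s_i=d_i+W\theta_i+\sum_{e\ni i}(\theta_i-\theta_e)\ge1,$$
$$s_e=3+\theta_e+(\theta_e-\theta_i)+(\theta_e-\theta_j)\ge0.$$
Hence $F$ is an integer affine image of the angle polytope and has integer vertices. Moreover, $s_e=0$ exactly when $\theta_e=-1$ and $\theta_i=\theta_j=0$.

The total supply is $\sigma=d_F+W\sum_i\theta_i+\sum_e\theta_e$. Its maximum is $\sigma_{\max}=d_F+W|I|+|E|$.

The value $h(S)$ is finite only for $S\subseteq E$. For such a set, let $I(S)$ be the set of endpoints of its edges. The best angles are $-1$ on $S$, $0$ on $I(S)$, and $1$ at all other generator buses. Therefore
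$$h(S)=\sigma_{\max}-2|S|-W|I(S)|.$$

Set $T=\sigma_{\max}-\ell(\ell-1)-W\ell$, which lies in $[d_F,\sigma_{\max}-1]$. Both $2|S|$ and $\ell(\ell-1)$ are less than $W$. Hence $h(S)=T$ exactly when $S$ consists of $\ell(\ell-1)/2$ edges on $\ell$ vertices, that is, when $S$ is the edge set of an $\ell$-clique.

Choose $r$ and $M$ as for part 1. Every number in the network is then a ratio of integers bounded by a polynomial in $N$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 4

### A. Preparation

Rescale power so that $D=1$. This leaves $L_1$, $L_2$ and $\Theta/K$ unchanged.

Root the tree at any bus. Each line limit bounds the total supply of the generators below that line. Therefore
$$P=\{s: l_A\le s(A)\le u_A\text{ for all }A\in\mathcal L\},$$
where $\mathcal L$ is a family of generator sets, any two of which are nested or disjoint. It contains all singletons and the full set, whose two bounds equal $1$.

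We may assume that all bounds lie in $[0,1]$. After adding sets with the trivial bounds $0$ and $1$, we may also assume that $\mathcal L$ forms a binary tree under inclusion. The constraint matrix of such a family is totally unimodular.

By linear programming duality, $x\in P$ minimizes $\pi\cdot s$ over $P$ exactly when there are numbers $\mu_A$ with $\mu_{\{n\}}=\pi_n$ such that each set $A$ and its parent $A'$ satisfy
$$\mu_A>\mu_{A'}\ \Rightarrow\ x(A)=l_A,\qquad\quad\mu_A<\mu_{A'}\ \Rightarrow\ x(A)=u_A. \tag{5}$$
Condition (5) is preserved when each $\mu_A$ is replaced by the indicator of $\mu_A>\xi$. This has two consequences.

- If $x$ minimizes $\pi\cdot s$, it also minimizes $s(S)$ for every level set $S=\{n:\pi_n>\xi\}$.
- If $\pi$ is an indicator vector, all $\mu_A$ can be taken in $\{0,1\}$.

### B. Reduction to a Single Price

For $\lambda\in[1,2]$ and scalars $x,y\in[0,1]$, define
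$$\psi_\lambda(x,y)=\frac1{K+x}\max\Big\{x-\lambda y,\ \frac x2-\frac{\lambda y^2}{2x}\Big\}.$$
The second branch is omitted when $x=0$.

That branch can attain the maximum only when $y<2x$. There its partial derivatives have absolute values at most $4.5$ and $4$. The maximum itself has absolute value at most $2$, and $K\ge1$. Hence $\psi_\lambda$ is $11$-Lipschitz in the maximum norm.

Call $(S,x,y)$ *admissible* if $x,y\in P$ and $x$ minimizes $s(S)$ over $P$. Let
$$V(\lambda)=\max_{(S,x,y)\text{ admissible}}\ \sum_{n\in S}\psi_\lambda(x_n,y_n).$$
The choice $S=\emptyset$ shows that $V(\lambda)\ge0$.

**Lemma 3.** Let $\lambda\in[1,2]$ and $\eta>0$. If $\lambda\ge1+L_2$, then $V(\lambda)=0$. If $\lambda\le1+L_2-\eta$, then $V(\lambda)\ge\eta^2/128$.

*Proof:* Each admissible triple defines quadratic costs. Set $c_n=0$ outside $S$. For $n\in S$, take
$$c_n(s)=\frac{s}{K+x_n}\qquad\text{or}\qquad c_n(s)=\frac{s^2}{2x_n(K+x_n)},$$
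according to which branch of $\psi_\lambda$ attains the maximum. Then $(K+x_n)c_n'(x_n)$ is the indicator of $S$, so $x$ satisfies (1). The value of the triple is $C(x)-\lambda C(y)$. This proves the first claim.

For the second claim, put $\lambda'=\lambda+\eta/2$, so that $\lambda'<1+L_2\le5/4$. There are quadratic costs, an equilibrium supply profile $x$ and a profile $y\in P$ with $C(x)>\lambda'C(y)$. Let $\pi_n=(K+x_n)c_n'(x_n)$.

If $x_n>0$, then $c_n$ is $\pi_n$ times a convex combination of the two costs displayed above. If $x_n=0$, then $c_n$ is at least $\pi_n$ times the first, with equality at $0$. Therefore
$$0<\sum_n\pi_n\psi_{\lambda'}(x_n,y_n)=\int_0^\infty\sum_{n:\,\pi_n>\xi}\psi_{\lambda'}(x_n,y_n)\,d\xi.$$
Some level set $S$ thus has a positive sum. By (1) and the first consequence of (5), the triple $(S,x,y)$ is admissible.

From now on, let $C$ be the total cost defined by this triple at $\lambda'$. It satisfies $C(x)>\lambda'C(y)$. Put $X=x(S)$, so that $0<X\le y(S)$. By convexity and the form of the costs,
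$$C(x)-C(y)\le\sum_{n\in S}\frac{x_n-y_n}{K+x_n}\le\frac{X^2}{K(K+X)},\qquad C(x)\ge\frac X{2(K+X)}.$$
Dividing gives $2X/K\ge1-1/\lambda'\ge\eta/4$. Hence $C(x)\ge X/(4K)\ge\eta/32$. Finally,
$$V(\lambda)\ge C(x)-\lambda C(y)\ge\Big(1-\frac\lambda{\lambda'}\Big)C(x)\ge\frac{\eta^2}{128}.\qquad∎$$

### C. Discretization

Let $\delta$ be the reciprocal of an integer. Round every $l_A$ down and every $u_A$ up to a multiple of $\delta$, and call the resulting polytope $P'$. Define $V'$ in the same way as $V$, but with $P'$ in place of $P$ and with $x,y$ restricted to the grid $\delta\mathbb Z^N$.

We use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [15], [16, Theorem 10.5], in the following form. Suppose two solvable linear programs in $N$ variables have the same objective and the same totally unimodular constraint matrix. If their right-hand sides differ by at most $\delta$ in each entry, then every optimal solution of either program is within $N\delta$, in the maximum norm, of an optimal solution of the other.

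We apply this theorem with objective $s(S)$ to move $x$ between $P$ and $P'$. We apply it with objective zero to move $y$.

In addition, every point in a face of $P'$ is within $\delta$ of a grid point in that face. To see this, intersect the face with a grid cell that contains the point. By total unimodularity, the vertices of the intersection are grid points.

The Lipschitz bound now gives
$$|V(\lambda)-V'(\lambda)|\le11N(N+1)\delta. \tag{6}$$

### D. The Algorithm

We compute $V'(\lambda)$ by dynamic programming over $\mathcal L$. A state of a set $A$ is a triple $(x(A),y(A),\mu_A)$. Its first two entries are grid values within the rounded bounds of $A$, and $\mu_A\in\{0,1\}$.

At a singleton $\{n\}$, the value of a state is $\mu_{\{n\}}\psi_\lambda(x_n,y_n)$. At any other set, it is the largest sum of values of two child states whose totals add up correctly and which satisfy (5) with the rounded bounds. A state with no such pair has value $-\infty$.

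By the second consequence of (5), the largest value at the root is $V'(\lambda)$. The computation takes $O(N\delta^{-4})$ operations on rationals of polynomial length.

Set $\eta=\varepsilon/(2NK)$, and choose $1/\delta=O(N^2/\eta^2)$ so that the right side of (6) is less than $\eta^2/256$. Test $\lambda=1,\,1+\eta,\,1+2\eta,\dots$, and stop at the first value $\lambda^*$ with $V'(\lambda^*)<\eta^2/256$. By Lemma 3 and (6),
$$1+L_2-\eta<\lambda^*<1+L_2+\eta.$$
Since $L_2\le1/4$, there are $O(1/\eta)$ tests, and every tested value lies in $[1,2]$.

Output $\tilde L=\lambda^*-1+\eta$. Then $L_2\le\tilde L\le L_2+2\eta$. Since $\Theta\ge1/N$, we have $2\eta\le\varepsilon\Theta/K$.

For $L_1$, omit the second branch of $\psi_\lambda$ throughout. ∎
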